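# On the cubic smoothing of the square root for the Euclidean Steiner tree problem: a proof by hand

Claude

*Autonomous unpublished manuscript*

**Abstract.** D'Ambrosio, Fampa, Lee and Vigerske smoothed the distances in a nonconvex MINLP model of the Euclidean Steiner tree problem by replacing the square root with a cubic near zero. Their main theorem gives six properties of this smoothing. The hard one is the exact worst-case error, which they obtained by solving a cubic in radicals and passing the result to computer algebra. We give a short proof of the whole theorem that uses neither step. The key is that the maximum error is a rational multiple of a square, which leaves only two quadratic equations to combine. As a by-product, we also remove the computer from their comparison with the shifted square root of equal slope at zero.

## 1 Introduction

The Euclidean Steiner tree problem (ESTP) asks for a shortest tree connecting $p$ given *terminals* in $\mathbb{R}^n$, where extra nodes, the *Steiner points*, may be placed freely. [5] modeled it as a nonconvex mixed-integer nonlinear program (MINLP). Optimal solutions of that model can have edges of length zero, and there the objective is not differentiable. [1] dealt with this by a piecewise smoothing of $\sqrt{\cdot}$, whose properties are collected in Thm. 1 below.

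In [1], parts 1–5 of the theorem are proved by elementary calculation. For part 6, the exact maximum error, the maximizer is written in nested radicals and substituted into a sextic. `Mathematica` then supplies the minimal polynomial of the result. Proofs for that paper were later published in [2]; our comparisons are with the appendix of [1], as we have not consulted the text of [2].

Later work aimed at generality. [4] proved monotonicity and concavity for the analogous smoothing of every root function $w^\alpha$, $0<\alpha<1$, and underestimation when $1/\alpha$ is an integer. [6] proved underestimation for all these $\alpha$, by repeated use of Rolle's theorem. These arguments address parts 1–5. We know of no earlier derivation of the polynomial in part 6 other than by machine.

In what follows, we prove all six parts at full strength, with two simplifications: (*i*) one factorization of the derivative of the error gives the smoothness, the underestimation and the equation of the maximizer, and (*ii*) a short elimination replaces the radicals and the computer algebra. The proofs are in Appendix 1 and use only one-variable calculus.

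## 2 Dealing with the smoothing error

### 2.1 The smoothing

For $\lambda>0$, the smoothing of [1] is

$$
c(w):=\begin{cases}\dfrac{15}{8\lambda}w-\dfrac{5}{4\lambda^3}w^2+\dfrac{3}{8\lambda^5}w^3, & \text{if } 0\le w\le\lambda^2;\\[2mm] \sqrt w, & \text{if } w\ge\lambda^2.\end{cases}
$$

Its domain is $[0,+\infty)$, and derivatives at $0$ are one-sided.

**Thm. 1** ([1]). *Let $\lambda>0$.*

1. *$c(0)=0$.*
2. *The two pieces of $c$ have the same value and the same first two derivatives at $\lambda^2$, so $c$ is twice continuously differentiable.*
3. *$c$ is strictly concave.*
4. *$c$ is strictly increasing, and $(x,y)\mapsto c(\|x-y\|^2)$ is quasiconvex on $\mathbb{R}^n\times\mathbb{R}^n$.*
5. *$c(w)\le\sqrt w$ for all $w\ge0$.*
6. *The maximum of $(\sqrt w-c(w))/\lambda$ over $w\ge 0$ is the unique real root $\gamma\approx0.141106$ of*
$$236196x^3+996300x^2+1050625x-168750 .$$

### 2.2 Avoiding the radicals

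The large coefficients in part 6 conceal a square: the polynomial equals

$$x\,(486x+1025)^2-168750 .$$

This suggests working with $\sqrt\gamma$. Take $\lambda=1$, and let $e(t):=t-c(t^2)$ be the error at true distance $t$. On $[0,1]$, the expression $e(t)-te'(t)$ turns out to be $\frac{15}{8}(t-t^3)^2$, and at the maximizer it equals $\gamma$. So $\gamma=\frac{5}{54}r^2$, where $r$ is the value of $\frac92(t-t^3)$ at the maximizer. We show that

$$9r^3+205r=270,$$

and squaring this equation gives part 6.

Several ingredients are not new. The substitution $t=\sqrt w$, the scaling, and the short argument for parts 3 and 4 are those of [1]. That the error first rises and then falls was shown in greater generality in [6, Thm. 14 and Rem. 15]. The formula for $e-te'$ restates a familiar fact: $c(t^2)/t=(15t-10t^3+3t^5)/8$ is the quintic Newton–Schulz polynomial for the sign function (see [3]), and its derivative is $\frac{15}{8}(1-t^2)^2$. Our contribution is to use this identity to evaluate $\gamma$, together with the elimination that follows.

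### 2.3 Consequences

Fix $p\ge3$ terminals. A *full Steiner topology* is a tree in which the terminals are the leaves and there are $p-2$ Steiner points, each of degree 3. Let $z$ be the infimum of the total edge length, over all such topologies and all positions of the Steiner points. Define $z(\lambda)$ likewise, with each length $\|v\|$ replaced by $c(\|v\|^2)$.

**Cor. 2** ([1]). *For all $\lambda>0$, we have $z(\lambda)\le z\le z(\lambda)+\lambda\gamma(2p-3)$.*

A competing smoothing is the shift $h(w):=\sqrt{w+\delta}-\sqrt\delta$. It has the same slope at zero as $c$ when $\delta=(4\lambda/15)^2$.

**Prop. 3** ([1]). *For $\lambda>0$ and $\delta=(4\lambda/15)^2$, the function $c-h$ is strictly increasing on $[0,+\infty)$. In particular, $h(w)<c(w)$ for all $w>0$.*

The proof of Prop. 3 in [1] also calls on `Mathematica`. [4] gave a proof by Descartes' rule of signs that $h\le c$, and [6] extended that inequality to all root functions. For the square root, Prop. 3 follows in a few lines from our proof of Thm. 1.

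## 3 Conclusions

All six properties of the smoothing, including its exact worst-case error, can be established by hand. The argument for part 6 is specific to the square root and this cubic. For other root functions, the qualitative results of [4,6] remain the appropriate tools.

## Appendix 1: Proofs

**Proof of Thm. 1:**

*Proof.* Showing the parameter as a subscript, we have $c_\lambda(w)=\lambda c_1(w/\lambda^2)$, so we may take $\lambda=1$. The error $e(t):=t-c(t^2)$ vanishes for $t\ge1$. On $[0,1]$ it is the polynomial $t-\frac{15}{8}t^2+\frac54t^4-\frac38t^6$, which has $e(0)=e(1)=0$ and satisfies

$$
4e'(t)=4-15t+20t^3-9t^5=(1-t)^2\,(4-7t-18t^2-9t^3), \tag{1}
$$

$$
e(t)-te'(t)=\tfrac{15}{8}\,(t-t^3)^2. \tag{2}
$$

*Parts 1 and 2.* Part 1 is $e(0)=0$. By $e(1)=0$ and (1), the polynomial has a triple zero at $t=1$. Since $t=\sqrt w$ is smooth at $w=1$, the difference of the two pieces of $c$ vanishes there together with its first two derivatives.

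*Parts 3 and 4.* We have $c''(w)=(9w-10)/4<0$ on $[0,1]$, and $c''(w)=-w^{-3/2}/4<0$ beyond. So $c'$ is strictly decreasing. It is positive for $w\ge1$, hence everywhere. An increasing function of the convex function $\|x-y\|^2$ is quasiconvex.

*Part 5.* The last factor in (1) decreases strictly from $4$ to $-30$ on $[0,1]$, so it has exactly one root $\tau\in(0,1)$. Thus $e$ rises from $0$ on $[0,\tau]$ and falls back to $0$ on $[\tau,1]$. Hence $e\ge0$, with maximum $\gamma:=e(\tau)$.

*Part 6.* Put $r:=\frac92(\tau-\tau^3)$. Since $e'(\tau)=0$, (2) gives $\gamma=\frac{5}{54}r^2$. The equation of $\tau$ can be written in either of the forms

$$9\tau^3=4-7\tau-18\tau^2,\qquad 9\tau(1+\tau)^2=2(\tau+2).$$

The first gives $r=9\tau^2+8\tau-2$. The second, multiplied by $(1-\tau)/2$, gives $r(1+\tau)=2-\tau-\tau^2$, that is,

$$(1+\tau)(\tau+r)=2. \tag{3}$$

Eliminating $\tau^2$ between these two quadratic equations leaves $(9r+1)\tau=16-10r$. Therefore, multiplying each factor on the left of (3) by $9r+1$, we get

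$$(17-r)(9r^2-9r+16)=2(9r+1)^2 .$$

The terms in $r^2$ cancel, and what remains is $r(9r^2+205)=270$. As $486\gamma+1025=5(9r^2+205)$, we conclude that

$$\gamma\,(486\gamma+1025)^2=\tfrac{125}{54}\,\bigl[r(9r^2+205)\bigr]^2=\tfrac{125}{54}\cdot270^2=168750 .$$

This is the stated cubic equation. The function $F(x):=x(486x+1025)^2$ is nonpositive for $x\le0$ and has $F'(x)>10^6$ for $x\ge0$, so $\gamma$ is the only real root. Finally, $F(0.141106)=168750.32\ldots$, so $0<0.141106-\gamma<4\cdot10^{-7}$. □

**Proof of Cor. 2:**

*Proof.* A full Steiner topology has $2p-3$ edges. By parts 5 and 6 of Thm. 1, smoothing lowers the length of each by an amount in $[0,\lambda\gamma]$. Sum over the edges and take infima. □

**Proof of Prop. 3:**

*Proof.* The function $h$ scales with $\lambda$ as $c$ does, so take $\lambda=1$. Since $c(0)=h(0)=0$, it suffices to show that $c'>h'$ on $(0,+\infty)$.

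The last factor in (1) is negative on $[\frac12,1]$, so $e'(t)=1-2t\,c'(t^2)\le0$ for all $t\ge\frac12$. Hence, for $w\ge\frac14$, we have $c'(w)\ge 1/(2\sqrt w)>h'(w)$.

For $0<w\le\frac14$, note that $h'(w)=1/(2\sqrt{w+\delta})$ is convex, with $h'(0)=\frac{15}{8}$ and $h'(\frac14)<1$. Bounding it by its chord,

$$h'(w)<\tfrac{15}{8}-\tfrac72w<\tfrac{15}{8}-\tfrac52w+\tfrac98w^2=c'(w). \qquad\square$$
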